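\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{A sharp lower bound for GMRES with polynomial block preconditioners for a class of complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} Let $W$ be symmetric positive definite and $0\preceq T\preceq\rho W$, where $0<\rho\le\infty$. If the inner systems of the block lower triangular (BLT) preconditioner for $(W+iT)u=b$ are solved by a fixed polynomial iteration, the blocks of the preconditioned real matrix are polynomials of some degree $d$ in $W$ and $T$. We determine how well any preconditioner with polynomial blocks can perform. Let $\kappa$ bound the condition number of $W+\tan(\frac12\arctan\rho)\,T$. For $d$ up to a small constant times $\sqrt\kappa$ and a tolerance $\varepsilon\le\kappa^{-2}$, we construct one system on which GMRES needs order
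\[
(\kappa/d^2)^{\gamma}\log(1/\varepsilon),\qquad \gamma=\pi/(2\pi-\arctan\rho),
\]
iterations with every such preconditioner, even one tuned to the system. A preconditioner of BLT form with an explicit parameter attains this order on the whole class. For $\rho=\infty$ the optimal exponent is $2/3$, although the exponent $1/2$ is attained when $W$ and $T$ commute. The lower bound does not cover exact factorizations or preconditioners that change from step to step.

\medskip
\noindent{\bf AMS subject classifications}: 65F08, 65F10, 30C85.

\medskip
\noindent{\bf Keywords}: complex symmetric systems, block lower triangular, polynomial preconditioning, inexact solves, GMRES, lower bound.

\section{Introduction}\label{Sec1}

We study the iterative solution of
\begin{equation}\label{sys}
Au=b,\qquad A=W+iT,
\end{equation}
where $W,T\in\mathbb{R}^{n\times n}$ are symmetric, $W$ is positive definite and $T$ is positive semidefinite. Damped vibration problems and implicit time stepping are standard sources of such systems \cite{AK,BBC1}.

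Many methods reduce \eqref{sys} to symmetric positive definite (SPD) systems. Bai, Benzi and Chen \cite{BBC1} modified the Hermitian and skew-Hermitian splitting of \cite{BGN} and obtained the MHSS preconditioner $(\alpha I+W)(\alpha I+T)$. Other methods separate the real and imaginary parts of $u$ and $b$. The coefficient matrix then becomes
\begin{equation}\label{real}
\cA=\begin{bmatrix}W&-T\\T&W\end{bmatrix}=I\otimes W+J\otimes T,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix};
\end{equation}
see \cite{DH,Freund} for Krylov methods on such real forms. We keep the letter $b$ for the real right-hand side. The GSOR preconditioner of Salkuyeh, Hezari and Edalatpour \cite{SHE} and the BLT preconditioner of Salkuyeh and Salimi Siahkalaei \cite{SS} are, respectively,
\begin{equation}\label{blt}
\begin{bmatrix}W&0\\ \alpha T&W\end{bmatrix}\qquad\text{and}\qquad \begin{bmatrix}W&0\\ \alpha I&W\end{bmatrix}.
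\end{equation}
In \cite{SS} the preconditioned eigenvalues are enclosed in a disk for small $\alpha$. The experiments there tune $\alpha$ to each system and use a Cholesky factorization of $W$. The methods of \cite{AK,BBC2,HES} solve with a combination of $W$ and $T$ instead.

When a factorization is too expensive, one can replace each SPD solve by a fixed number of Richardson or Chebyshev steps. The inverse of each preconditioner above then takes the form
\begin{equation}\label{poly}
\cP=\sum_{|w|<d}P_w\otimes w(W,T),\qquad P_w\in\mathbb{R}^{2\times2},
\end{equation}
where $w$ runs over the words of length less than $d$ in two noncommuting letters. For instance, $j$ inner steps in the BLT preconditioner give $d=2j-1$. Let $\mathbb{P}_d$ be the set of all expressions \eqref{poly}, triangular or not. With a zero initial guess, right preconditioned GMRES has the residual norm
\begin{equation}\label{res}
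\|r_k\|=\min\{\|p(\cA\cP)b\|:\ \deg p\le k,\ p(0)=1\}.
\end{equation}
Left preconditioned and restarted GMRES take their iterates from the same space, so a lower bound for \eqref{res} also bounds their true residuals.

For $0<\rho\le\infty$ put
\begin{equation}\label{par}
\theta=\tfrac12\arctan\rho\in(0,\tfrac\pi4],\qquad \xi=\tan\theta,\qquad \gamma=\frac{\pi}{2\pi-2\theta}\in(\tfrac12,\tfrac23].
\end{equation}
As in \cite{BBC2,HES} we rotate the matrix, writing $e^{-i\theta}A=H+iS$ with
\[
H=\cos\theta\,W+\sin\theta\,T,\qquad S=\cos\theta\,T-\sin\theta\,W.
\]
For $\kappa>1$, let $\mathcal{C}(\rho,\kappa)$ be the class of systems \eqref{sys} for which $T\preceq\rho W$ and the eigenvalues of $H$ lie in $[1,\kappa]$. If $\rho=\infty$, the first condition is void and $\kappa$ bounds $\cond(W+T)$. If $\rho<\infty$, then $\cond(H)$ and $\cond(W)$ agree within the factor $\sqrt{1+\rho^2}$.

Two recent lower bounds are close to our question. Derezi\'nski, Epperly and Meyer \cite[Theorem 1.3]{DEM} show that order $\sqrt\kappa\log(1/\varepsilon)$ matrix-vector products are needed for SPD systems, by any algorithm. Chen, Epperly, Mahoney, Meyer and Urschel \cite[Theorem 1.1]{CEMMU} treat normal matrices whose eigenvalues avoid a sector of angle $\vartheta$ and have moduli in $[1,\kappa]$. For algorithms that multiply only by $A$, they find the complexity $\Theta(\vartheta^{-2}\kappa^{\pi/\vartheta}\log(1/\varepsilon))$. Their analysis rests on the potential theory surveyed in \cite{DTT}, and $\vartheta=2\pi-2\theta$ gives the exponent $\gamma$.

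The second bound does not apply to \eqref{poly}, which uses $W$ and $T$ separately and so has access to $A^H$. The scalar coupling block of \cite{SS} shows that this matters. Replace $W$ by $I$ in the BLT preconditioner and take $\alpha=2\xi$. Whenever $W$ and $T$ commute, that is, whenever $A$ is normal, the preconditioned spectrum is real and the exponent drops to $1/2$ (Example \ref{ExComm}). Three of the four test problems in \cite{SS} have commuting matrices. One may therefore ask whether some choice of the parameter, or of all the coefficients in \eqref{poly}, gives the exponent $1/2$ on the whole class.

We show that no choice improves on $\gamma$. If $\kappa/d^2$ exceeds an absolute constant and $\varepsilon\le\kappa^{-2}$, the best worst-case iteration count over $\mathbb{P}_d$ on $\mathcal{C}(\rho,\kappa)$ is
\[
\Theta\big((\kappa/d^2)^{\gamma}\log(1/\varepsilon)\big),
\]
with absolute constants. The lower bound is the main result. It holds on a single explicit system, so the coefficients may be tuned to that system. To our knowledge, no lower bound with an exponent above $1/2$ was known for this family of preconditioners.

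Section \ref{Sec2} gives the preconditioner that attains the bound, and Section \ref{Sec3} proves the lower bound. Section \ref{Sec4} contains two examples on the role of commutativity, and Section \ref{Sec5} concludes. Throughout,
\[
K=\kappa/d^2.
\]
The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants, which may change from line to line.

\section{A block lower triangular preconditioner with inexact solves}\label{Sec2}

Let $1\le d\le\sqrt\kappa$ and let $\mathcal{T}_d$ be the Chebyshev polynomial of degree $d$. Define the polynomial $v$ of degree $d-1$ by
\[
1-hv(h)=\mathcal{T}_d\Big(\frac{\kappa+1-2h}{\kappa-1}\Big)\Big/\mathcal{T}_d\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
Thus $V^{-1}=v(H)$ represents $d$ Chebyshev steps for $H$. We use
\begin{equation}\label{star}
\cP_*=\begin{bmatrix}V&0\\ \alpha_*V&V\end{bmatrix}^{-1}=L\otimes v(H),\qquad
L=\begin{bmatrix}1&0\\-\alpha_*&1\end{bmatrix},\qquad \alpha_*=2\xi .
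\end{equation}
Clearly $\cP_*\in\mathbb{P}_d$. The parameter equals $2\rho/(1+\sqrt{1+\rho^2})$ for finite $\rho$, and $2$ for $\rho=\infty$.

Put $R=\cos\theta\,I+\sin\theta\,J$ and $\cB=I\otimes H+J\otimes S$. Then $\cA=(R\otimes I)\cB=\cB(R\otimes I)$. The identities
\begin{equation}\label{faces}
\sin\theta\,H+\cos\theta\,S=T,\qquad \sin\theta\,H-\cos\theta\,S=\sin2\theta\,W-\cos2\theta\,T
\end{equation}
show that $-\xi H\preceq S\preceq\xi H$ on $\mathcal{C}(\rho,\kappa)$.

\begin{lem}\label{LemZ}
For a system in $\mathcal{C}(\rho,\kappa)$, the matrix $\cZ=RL\otimes v(H)$ is SPD, and
\[
\cA\cP_*=\cB\cZ,\qquad \cond(\cZ)\le6\kappa^2,\qquad \cond\big(RL\otimes Hv(H)\big)\le24K.
\]
\end{lem}
\begin{proof}
Both off-diagonal entries of $RL$ equal $-\sin\theta$. Its determinant is $1$ and its trace is $2/\cos\theta$. Hence $RL$ is SPD with eigenvalues $(1\pm\sin\theta)/\cos\theta$, and $\cond(RL)<6$. On $[1,\kappa]$ the function $hv(h)$ is positive, and the ratio of its maximum to its minimum is
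\[
\coth^2\big(d\operatorname{artanh}\kappa^{-1/2}\big)\le\min\{\kappa,(1+\sqrt\kappa/d)^2\}\le\min\{\kappa,4K\}.
\]
In particular $\cond(v(H))\le\kappa^2$. The assertions follow.
\end{proof}

We use the following result of Beckermann \cite{Beck}. Suppose that the field of values of $M$ lies in a compact convex set $\Omega$ with $0\notin\Omega$. Let $G$ be the Green function of the complement of $\Omega$ with pole at infinity. Then for every $k\ge1$ there is a polynomial $p$ of degree at most $k$ with $p(0)=1$ and
\begin{equation}\label{beck}
\|p(M)\|\le3e^{-kG(0)}.
\end{equation}

\begin{thm}\label{ThmUp}
Let $1\le d\le\sqrt\kappa$. For every system in $\mathcal{C}(\rho,\kappa)$, GMRES with $\cP_*$ satisfies
\[
\|r_k\|\le8\kappa\exp\Big(-\frac{k}{50K^{\gamma}}\Big)\|b\|.
\]
\end{thm}
\begin{proof}
The matrix $\cB$ is unitarily similar to $(H+iS)\oplus(H-iS)$, so its field of values lies in the sector $|\arg z|\le\theta$. The same holds for $M=\cZ^{1/2}\cB\cZ^{1/2}$, whose Hermitian part is $RL\otimes Hv(H)$. By Lemma \ref{LemZ}, a positive multiple of $M$ has its field of values in
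\[
\Omega=\{z:\ |\arg z|\le\theta,\ 1\le\operatorname{Re}z\le24K\}.
\]
This set lies in the disk of radius $r=24\sqrt2K$, so $G\ge\log2$ on $|z|=2r$. The function $\operatorname{Re}\,(-z/(2r))^{\gamma}$ is harmonic for $|\arg(-z)|<\pi-\theta$ and vanishes on the two bounding rays. The maximum principle in the part of this sector with $|z|<2r$ gives $G(-1)\ge(2r)^{-\gamma}\log2$. Harnack's inequality in the half-plane $\operatorname{Re}z<1$ and $\gamma\le2/3$ now yield
\[
G(0)\ge\tfrac12G(-1)\ge\tfrac14(24K)^{-\gamma}\log2\ge K^{-\gamma}/50.
\]
Since $\cA\cP_*=\cZ^{-1/2}M\cZ^{1/2}$ and $3\cond(\cZ)^{1/2}\le8\kappa$, the result follows from \eqref{beck}.
\end{proof}

\begin{remark}
The proof only needs an SPD matrix $V$ and bounds for the condition numbers of $V$ and $V^{-1/2}HV^{-1/2}$. For finite $\rho$ one may therefore apply the Chebyshev steps to $W$ instead of $H$, at the price of constants depending on $\rho$. Then \eqref{star} is the inexact form of the BLT preconditioner in \eqref{blt}, with the coupling $\alpha V$ in place of $\alpha I$.
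\end{remark}

\section{The lower bound}\label{Sec3}

The hard system is a direct sum of the $2\times2$ pairs given by
\begin{equation}\label{test}
H=\begin{bmatrix}x&0\\0&y\end{bmatrix},\quad S=\begin{bmatrix}0&g\\g&0\end{bmatrix},\quad g=\zeta\xi\sqrt{xy},\qquad x,y\in[1,\kappa],\quad|\zeta|\le1,
\end{equation}
and $W+iT=e^{i\theta}(H+iS)$. If $|\zeta|<1$, then $\xi H\pm S\succ0$. By \eqref{faces}, $W$ and $T$ are then positive definite and the pair satisfies the conditions of $\mathcal{C}(\rho,\kappa)$.

Fix the coefficients of some $\cP\in\mathbb{P}_d$. Let $E(\cP)$ be the set of all eigenvalues of the $4\times4$ matrices $\cA\cP$ obtained from \eqref{test} with $\zeta=1$. This set is compact and symmetric about the real axis. We shall show that it either extends over a very wide range of moduli, or opens to an angle of about $2\theta$ on sufficiently many circles.

One quantity measures both effects. For a compact set $E\subset\mathbb{C}\setminus\{0\}$, put $\omega(\tau)=0$ if the circle $|z|=e^\tau$ misses $E$. Otherwise put $\omega(\tau)=\min\{1,\pi/\vartheta\}$, where $\vartheta$ is the largest angle of an open arc of that circle that misses $E$, and $\pi/0=\infty$. Thus $\omega\ge1/2$ on every circle that meets $E$. Define
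\[
\cL(E)=\int_{-\infty}^{\infty}\omega(\tau)\,d\tau .
\]
The first lemma is an instance of Carleman's classical method; see \cite[Appendix G]{GM}. We include its proof.

\begin{lem}\label{LemCar}
Let $E\subset\{0<|z|\le1\}$ be compact and meet every circle $|z|=r$ with $1/2\le r\le1$. If $\deg p\le k$ and $p(0)=1$, then
\[
\max_E|p|\ge\exp\big(-Cke^{-\cL(E)}\big).
\]
\end{lem}
\begin{proof}
Let $U=\log^+(|p|/\max_E|p|)$. This function is subharmonic and locally Lipschitz. It vanishes on $E$ and is harmonic where it is positive. We must show that $U(0)\le Cke^{-\cL(E)}$.

Let $z_j$ be the zeros of $p$. Compare $p(z)$ with the value of $p$ at a point of $E$ of modulus $r\in[1/2,1]$. For $|z|\le e$ this gives
\[
U(z)\le\sum_j\log\frac{e+|z_j|}{\big|r-|z_j|\big|}.
\]
The mean of each term over $r\in[1/2,1]$ is bounded by an absolute constant. Hence
\begin{equation}\label{Ubound}
U(z)\le Ck\qquad(|z|\le e).
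\end{equation}
This settles the case $\cL(E)\le1$, so assume $\cL(E)>1$.

Use the coordinates $z=e^{\tau+i\varphi}$. Let $\|\cdot\|$ be the $L^2(d\varphi)$ norm on a circle, and let $\cD(\tau)$ be the Dirichlet integral of $U$ over $|z|<e^\tau$. The set $\{U>0\}$ is bounded by a lemniscate on which $U=0$. Green's formula therefore gives, for almost every $\tau$,
\[
\cD=\int_0^{2\pi}UU_\tau\,d\varphi,\qquad \cD'=\|U_\tau\|^2+\|U_\varphi\|^2.
\]
Wirtinger's inequality on the arcs that miss $E$ gives $\omega\|U\|\le\|U_\varphi\|$. Subharmonicity gives $\|U\|^2\ge2\pi U(0)^2$. Since $\omega^2\ge\omega/2$, we obtain
\[
\cD'\ge\pi\omega U(0)^2\qquad\text{and}\qquad\cD'\ge2\|U_\tau\|\|U_\varphi\|\ge2\omega\cD.
\]
Choose $\tau_0<0$ with $\int_{-\infty}^{\tau_0}\omega=1$. Integrating the first inequality up to $\tau_0$ and the second from $\tau_0$ to $0$ gives
\[
\cD(0)\ge\pi U(0)^2e^{2(\cL(E)-1)}.
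\]
On the other hand, $\cD$ is nondecreasing and $2\cD=\frac{d}{d\tau}\|U\|^2$. So \eqref{Ubound} implies $2\cD(0)\le\int_0^12\cD\,d\tau\le Ck^2$, which completes the proof.
\end{proof}

The matrix $\cA\cP$ has the same eigenvalues as $\cQ\cB$, where $\cQ=\cP(R\otimes I)$. We regard $\cQ$ as a polynomial of degree less than $d$ in $H$ and $S$. Let $P\otimes I$ be its constant term, and put
\begin{equation}\label{inv}
a=\tr P,\qquad\eta=\xi\tr(PJ),\qquad D=\det P,\qquad m=\max\{|a|+|\eta|,\,2\sqrt{|D|}\}.
\end{equation}
For $\zeta=1$ write
\[
\det(\lambda I-\cQ\cB)=\lambda^4-e_1\lambda^3+e_2\lambda^2-e_3\lambda+e_4,\qquad e_j=e_j(x,y).
\]
Let $e_j^0$ be the corresponding coefficients for $(P\otimes I)\cB$, and let $\Delta=xy+g^2=xy/\cos^2\theta$. The next lemma shows that, whenever $\det P>0$, some ratio $x/y$ produces an eigenvalue at an angle of at least $\theta$ from the real axis.

\begin{lem}\label{LemConst}
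Let $D>0$ and $\psi\in\mathbb{R}$. The number $\sqrt{D\Delta}\,e^{i\psi}$ is an eigenvalue of $(P\otimes I)\cB$ if and only if
\begin{equation}\label{Psi}
\Psi(X,Y):=X^2-\frac{a}{\sqrt D}XY+Y^2+a^2-\eta^2-4D=0,
\end{equation}
where
\[
X=2\sqrt D\,\frac{\cos\psi}{\cos\theta},\qquad Y=\sqrt D\,\frac{x+y}{\sqrt{xy}}.
\]
For $Y=m$, equation \eqref{Psi} has a solution $\psi\in[\theta,\pi-\theta]$.
\end{lem}
\begin{proof}
After a permutation, the matrix is $M=(P\oplus P)B$, where
\[
B=\begin{bmatrix}xI&gJ\\gJ&yI\end{bmatrix},\qquad B^{-1}=\frac1\Delta\begin{bmatrix}yI&-gJ\\-gJ&xI\end{bmatrix},\qquad\det B=\Delta^2.
\]
Hence $e_1^0=a(x+y)$, $e_4^0=D^2\Delta^2$ and $e_3^0=e_4^0\tr M^{-1}=D\Delta\,e_1^0$. Moreover,
\[
\tr M^2=(x^2+y^2)(a^2-2D)+2xy(\eta^2-2D\xi^2),
\]
so that $e_2^0=D(x^2+y^2)+(a^2-\eta^2+2D\xi^2)xy$. With $\mu=\lambda+D\Delta/\lambda$ we get
\[
\lambda^{-2}\det(\lambda I-M)=\mu^2-a(x+y)\mu+D(x+y)^2+(a^2-\eta^2-4D)xy.
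\]
For $\lambda=\sqrt{D\Delta}\,e^{i\psi}$ we have $\mu=\sqrt{xy}\,X$, and the right-hand side equals $xy\,\Psi(X,Y)$.

Give $X$ the sign of $a$, or either sign if $a=0$. If $|X|=2\sqrt D$, then $\Psi=(Y-|a|)^2-\eta^2$. If $Y=2\sqrt D$, then $\Psi=(|X|-|a|)^2-\eta^2$. Thus $Y=m$ and $|X|=\min\{|a|+|\eta|,2\sqrt D\}$ solve \eqref{Psi}. For this $X$ we have $|\cos\psi|\le\cos\theta$.
\end{proof}

We now control the nonconstant terms of $\cQ$. Their coefficients may be arbitrarily large, so we work only with characteristic polynomials. Assume $0\notin E(\cP)$. Dividing $H$ and $S$ by $K$ merely rescales the coefficients of $\cQ$. Multiplying $\cP$ by a positive number merely dilates $E(\cP)$. In the next two lemmas we may therefore assume that
\begin{equation}\label{norm}
(x,y)\ \text{ranges over}\ \Sigma=[1/K,d^2]^2,\qquad\max_{\lambda\in E(\cP)}|\lambda|=1.
\end{equation}
The quantities \eqref{inv} refer to the rescaled polynomial.

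\begin{lem}\label{LemTaylor}
Assume \eqref{norm} and $K\ge2$. Then $a,\eta,D=O(1)$, and the following hold.
\begin{itemize}
\item[(i)] For $0<y\le x\le1$,
\begin{align*}
e_1-e_1^0&=O(x^2),& e_2-e_2^0&=O(x^3),\\
e_3-e_3^0&=O(x^3y),& e_4-e_4^0&=O\big(x^2y^2(|D|x+xy)\big).
\end{align*}
\item[(ii)] $|e_4(1/K,1/K)|\le CK^{-4}\max_\Sigma|e_4|$.
\item[(iii)] For $x=y=t$, the eigenvalues of $\cQ\cB$ are the numbers $t\nu$ with $\nu^2-a_\pm(t)\nu+D_\pm(t)=0$. Here $a_\pm$ and $D_\pm$ are real polynomials, and for $0\le t\le1$,
\[
a_\pm(t)=a\pm\eta+O(t),\qquad D_\pm(t)=(1+\xi^2)D+O(t).
\]
\end{itemize}
\end{lem}
\begin{proof}
Bernstein's lemma states that a polynomial $f$ of degree at most $N$ satisfies
\[
|f(z)|\le e^{N\delta}\max_{[x_1,x_2]}|f|,\qquad\text{where }\ \cosh\delta=\frac{|z-x_1|+|z-x_2|}{x_2-x_1},\quad\delta\ge0.
\]
For $[x_1,x_2]=[1/K,d^2]$ and $|z|\le1$ we have $\cosh\delta\le1+6/d^2$, so $\delta\le4/d$. Applying this in each variable gives
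\begin{equation}\label{bern}
\max_{|x|,|y|\le1}|f(x,y)|\le e^{32}\max_\Sigma|f|\qquad\text{if }\deg f\le4d,
\end{equation}
where $x$ and $y$ are complex on the left. By the maximum principle, dividing $f$ by a monomial that divides it does not change the left-hand side.

Conjugation by $\operatorname{diag}(1,-1)$ fixes $H$ and changes the sign of $S$. Hence the $e_j$ and $\det\cQ$ are even in $g$, and substituting $g^2=\xi^2xy$ makes them polynomials in $x,y$. The terms of $e_j$ have degrees between $j$ and $jd$, and its part of degree $j$ is $e_j^0$. By \eqref{norm}, $|e_j|\le6$ on $\Sigma$. Thus $e_j=O(1)$ on the unit bidisk. Cauchy's estimates and Schwarz's lemma, applied to $z\mapsto e_j(z,zy/x)$, give the first two bounds in (i).

Let $P(x)$ be the value of $\cQ$ at the scalars $H=x$, $S=0$. At $y=0$ we have $g=0$ and, up to a permutation,
\[
\cQ=P(x)\oplus P,\qquad\cQ\cB=xP(x)\oplus0.
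\]
The same holds with $x$ and $y$ exchanged. So $xy$ divides $e_3$, and the preceding argument applied to $e_3/(xy)$ gives the third bound. Also $e_2(x,0)=x^2\det P(x)$. It follows that $D=O(1)$ and $\det P(x)=D+O(x)$.

Next, $e_4=\Delta^2F$ with $F=\det\cQ$. Thus $x^2y^2$ divides $e_4$, and \eqref{bern} gives (ii). It also gives $F=O(1)$ on the bidisk. The polynomial $F(x,y)-F(x,0)-F(0,y)+F(0,0)$ is divisible by $xy$, so it is $O(xy)$. Since $F(x,0)=F(0,x)=D\det P(x)$, we obtain $F=D^2+O(|D|x+xy)$. This is the fourth bound.

For $x=y=t$, the pair $(H,S)$ is orthogonally similar to the direct sum of the scalar pairs $(t,\pm\xi t)$. So $\cQ\cB$ splits into the real $2\times2$ matrices $t\,\cQ(t,\pm\xi t)(I\pm\xi J)$. Write their traces as $ta_\pm(t)$ and their determinants as $t^2D_\pm(t)$. These have degree at most $2d$ and are bounded by $2$ on $[1/K,d^2]$. By \eqref{bern}, $a_\pm$ and $D_\pm$ are $O(1)$ on the unit disk. Their values at $0$ are $a\pm\eta$ and $(1+\xi^2)D$. This proves (iii) and $a,\eta=O(1)$.
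\end{proof}

\begin{lem}\label{LemMain}
There is an absolute constant $K_0$ with the following property. If $K\ge K_0$, $0\notin E(\cP)$ and \eqref{norm} holds, then $E=E(\cP)$ satisfies the hypotheses of Lemma \ref{LemCar}, and
\[
\cL(E)\ge\gamma\log K-C.
\]
\end{lem}
\begin{proof}
Order the eigenvalues so that $|\lambda_1|\le\dots\le|\lambda_4|$. Each $\log|\lambda_j|$ is continuous on $\Sigma$, so its range is an interval $\Gamma_j$. Let $\ell$ be the measure of the union of these intervals. Then $\cL(E)\ge\ell/2$. At $x=y=1/K$, Lemma \ref{LemTaylor}(iii) gives $|\lambda_4|=O(1/K)$. Hence $\Gamma_4\supset[-\log2,0]$ for large $K$, which proves the first assertion.

\medskip
\noindent\emph{Step 1: a wide range of moduli.} Suppose that $\Gamma_1$ and $\Gamma_4$ are disjoint. Then $|\Gamma_1|+|\Gamma_4|\le\ell$, and Lemma \ref{LemTaylor}(ii) gives
\[
3\ell\ge\sum_{j=1}^4|\Gamma_j|\ge\log\frac{\max_\Sigma|e_4|}{\min_\Sigma|e_4|}\ge4\log K-C.
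\]
So $\cL(E)\ge\frac23\log K-C$, which suffices.

Otherwise $\Gamma_1\cup\Gamma_4$ is an interval. Writing $\min_E|\lambda|=s/K$, we then have
\begin{equation}\label{ell}
\ell=\log(K/s).
\end{equation}
If $s\le K^{-1/3}$, again $\cL(E)\ge\frac23\log K$. From now on assume \eqref{ell} with $s>K^{-1/3}$.

\medskip
\noindent\emph{Step 2: the size of the constant term.} At $t=1/K$, all the roots $\nu$ in Lemma \ref{LemTaylor}(iii) have modulus at least $s$. Therefore
\[
|D_\pm(1/K)|\ge s^2>K^{-2/3},\qquad|a_\pm(1/K)|\le2|D_\pm(1/K)|/s.
\]
The error terms in that lemma are $O(1/K)$. For large $K$ it follows that $|D|\ge cs^2$ and $m\le C|D|/s$. In particular $D\ne0$, and $\sigma=|D|/m$ satisfies
\begin{equation}\label{sigma}
cs\le\sigma\le m\le C.
\end{equation}
We claim that
\begin{equation}\label{claim}
\cL(E)\ge\tfrac12\ell+(\gamma-\tfrac12)\log(K\sigma^3)-C.
\end{equation}
With \eqref{ell} and \eqref{sigma}, this gives
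\[
\cL(E)\ge\gamma\log K+(2-3\gamma)\log(1/s)-C.
\]
The lemma follows, because $\gamma\le2/3$ and $s\le C$. It remains to prove \eqref{claim}. We may assume that $K\sigma^3$ exceeds a large absolute constant, since otherwise \eqref{claim} follows from $\cL(E)\ge\ell/2$.

\medskip
\noindent\emph{Step 3: the case $D<0$.} Let $x=y=t$ with $1/K\le t\le c|D|$, where $c$ is small. Then $D_+(t)\in[3D,D/2]$ and $|a_+(t)|\le Cm$. The two corresponding roots $\nu$ are real and have opposite signs. Their moduli are at most $Cm$, and hence at least $c\sigma$. By continuity in $t$, the set $E$ contains both $r$ and $-r$ whenever
\[
Cm/K\le r\le c\sigma|D|=cm\sigma^2.
\]
On these circles $\omega=1$. They occupy a $\tau$-interval of length at least $\log(K\sigma^2)-C$. Since $\sigma\le C$, this proves \eqref{claim}.

\medskip
\noindent\emph{Step 4: the case $D>0$.} Choose $\beta\in(0,1]$ with $\beta+1/\beta=m/\sqrt D$. On the ray $x=t$, $y=\beta^2t$ we have $Y=m$ and $\sqrt{D\Delta}=\hat\sigma t$, where $\hat\sigma=\beta\sqrt D/\cos\theta$. From $\sqrt D/m\le\beta\le2\sqrt D/m$ we get
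\[
\sigma/m\le\beta^2\le4\sigma/m,\qquad\sigma\le\hat\sigma\le3\sigma.
\]
Let $\phi_t$ be the monic quartic whose roots are the eigenvalues of $\cQ\cB$ on this ray, divided by $\hat\sigma t$. Let $\phi_0$ be the corresponding quartic for $(P\otimes I)\cB$, which does not depend on $t$. By Lemma \ref{LemConst}, $\phi_0(e^{i\psi})=0$ for some $\psi\in[\theta,\pi-\theta]$. By Lemma \ref{LemTaylor}(i), for $t\le1$ the four coefficients of $\phi_t-\phi_0$ are
\[
O\Big(\frac t\sigma\Big),\qquad O\Big(\frac t{\sigma^2}\Big),\qquad O\Big(\frac t{m\sigma^2}\Big),\qquad O\Big(\frac t{m\sigma}+\frac{t^2}{m^3\sigma}\Big).
\]
Put $t_*=m\sigma^2$ and $t_1=c_1t_*$, with a small absolute constant $c_1$ such that $t_1\le1$. By \eqref{sigma}, all four coefficients are $O(t/t_*)$ for $0\le t\le t_1$.

The roots of a monic polynomial that depends continuously on one real parameter can be labelled continuously \cite[Theorem II.5.2]{Kato}. Let $z(t)$ be a continuous root of $\phi_t$ with $z(0)=e^{i\psi}$. As long as $|z|\le2$ on $[0,t]$, we have $|\phi_0(z(t'))|\le Ct/t_*$ for all $t'\le t$. The connected set $z([0,t])$ then lies in the union of four disks of radius $(Ct/t_*)^{1/4}$ centered at the roots of $\phi_0$. Consequently
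\begin{equation}\label{track}
|z(t)-e^{i\psi}|\le8(Ct/t_*)^{1/4}.
\end{equation}
Choose $c_1$ so small that the right-hand side is at most $1/2$. Then $|z|$ never reaches $2$, and \eqref{track} holds on all of $[0,t_1]$.

Let $t_0=1/(K\beta^2)$, so that $t_1/t_0\ge c_1K\sigma^3>4$. For $t_0\le t\le t_1$ the point $(t,\beta^2t)$ lies in $\Sigma$. So $\hat\sigma tz(t)$ and its conjugate lie in $E$. Every $r\in[2\hat\sigma t_0,\hat\sigma t_1/2]$ equals $\hat\sigma t|z(t)|$ for some such $t$, and then $t\le2r/\hat\sigma$. By \eqref{track}, the circle of radius $r$ contains points of $E$ whose arguments are within $C(r/(\hat\sigma t_*))^{1/4}$ of $\psi$ and of $-\psi$. Since $\theta\le\psi\le\pi-\theta$,
\[
\omega(\log r)\ge\gamma-C\Big(\frac{r}{\hat\sigma t_*}\Big)^{1/4}.
\]
The last term has a bounded integral with respect to $dr/r$ over this range. The range has logarithmic length at least $\log(K\sigma^3)-C$. As $\omega\ge1/2$ on all other circles that meet $E$, \eqref{claim} follows.
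\end{proof}

\begin{thm}\label{ThmLow}
There are absolute constants $C_0,K_0\ge1$ with the following property. For every $0<\rho\le\infty$, $\kappa>1$ and integer $N\ge1$, there is a system in $\mathcal{C}(\rho,\kappa)$ of order $n=8N^3$ such that
\begin{equation}\label{low}
\|r_k\|\ge\frac{1}{2\sqrt n}\exp\Big(-C_0k\Big(\frac{d^2}{\kappa}\Big)^{\gamma}\Big)\|b\|
\end{equation}
for all $d$ with $K_0d^2\le\kappa$, all $\cP\in\mathbb{P}_d$ and all $k$ with $2kd<N$.
\end{thm}
\begin{proof}
Parametrize \eqref{test} by $(\sqrt x,\sqrt y,\zeta)$ in the box $[1,\sqrt\kappa]^2\times[-1,1]$. In each of the three intervals take the $N$ zeros of $\mathcal{T}_N$, mapped affinely to that interval. This gives a grid of $N^3$ points, all with $|\zeta|<1$. Let $(W,T)$ be the direct sum of four copies of the pair \eqref{test} for each grid point. The real form of each copy acts on $\mathbb{R}^4$. On the four copies, let $b$ equal the four coordinate vectors of $\mathbb{R}^4$. The system belongs to $\mathcal{C}(\rho,\kappa)$ and does not depend on $d$ or $\cP$. Also $\|b\|^2=4N^3=n/2$.

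Let $\deg p\le k$ and $p(0)=1$, and let $\Pi$ be the $4\times4$ matrix $p(\cA\cP)$ as a function on the box. For the direct sum we have
\[
\|p(\cA\cP)b\|^2=\sum_{\rm grid}\|\Pi\|_F^2.
\]
The entries of $\Pi$ are polynomials of degree at most $2kd<N$ in each variable. For $f=\sum_{j<N}f_j\mathcal{T}_j$, discrete orthogonality at the zeros $t_l$ of $\mathcal{T}_N$ gives
\[
\max_{[-1,1]}|f|^2\le(2N-1)\Big(|f_0|^2+\frac12\sum_{j\ge1}|f_j|^2\Big)\le2\sum_{l=1}^N|f(t_l)|^2.
\]
Applying this in each variable to each entry, we obtain
\begin{equation}\label{grid}
\frac{\|p(\cA\cP)b\|^2}{\|b\|^2}\ge\frac1{4n}\max_{\rm box}\|\Pi\|_F^2\ge\frac1{4n}\max_{E(\cP)}|p|^2.
\end{equation}
If $0\in E(\cP)$, then $\max_{E(\cP)}|p|\ge1$. Otherwise Lemmas \ref{LemCar} and \ref{LemMain}, applied after a dilation, give $\max_{E(\cP)}|p|\ge\exp(-C_0kK^{-\gamma})$.
\end{proof}

\begin{thm}\label{ThmCount}
There are absolute constants $c_0,K_1>0$ with the following property. Let $0<\rho\le\infty$, $K=\kappa/d^2\ge K_1$ and $0<\varepsilon\le\kappa^{-2}$.
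\begin{itemize}
\item[(i)] With $\cP_*$, every system in $\mathcal{C}(\rho,\kappa)$ has $\|r_k\|\le\varepsilon\|b\|$ for $k\ge100K^\gamma\log(1/\varepsilon)$.
\item[(ii)] There is a system in $\mathcal{C}(\rho,\kappa)$, depending only on $\rho$, $\kappa$ and $\varepsilon$, on which every $\cP\in\mathbb{P}_d$ has $\|r_k\|>\varepsilon\|b\|$ for $k\le c_0K^\gamma\log(1/\varepsilon)$.
\end{itemize}
\end{thm}
\begin{proof}
Take $K_1\ge\max\{8,K_0\}$. Then $8\kappa\le1/\varepsilon$, and (i) follows from Theorem \ref{ThmUp}.

For (ii), put $l=\log(1/\varepsilon)$, $N=\lfloor\kappa^{2/3}l\rfloor$ and $c_0=1/(4C_0)$. Since $dK^\gamma\le\kappa^{2/3}$, every $k$ in the stated range satisfies $2kd\le\kappa^{2/3}l/2<N$. We have $\kappa\le\varepsilon^{-1/2}$ and $\varepsilon\le K_1^{-2}$. So for large $K_1$,
\[
2\sqrt n\le6\kappa l^{3/2}<\varepsilon^{-3/4}.
\]
The exponential in \eqref{low} is at least $\varepsilon^{1/4}$, and the result follows.
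\end{proof}

The same systems show that, for $d=1$, the parameter in \eqref{star} is the only fixed positive one with the optimal exponent.

\begin{thm}\label{ThmAlpha}
Fix $0<\rho\le\infty$ and $\alpha>0$ with $\alpha\ne\alpha_*$, and let $\cP=\left[\begin{smallmatrix}I&0\\ \alpha I&I\end{smallmatrix}\right]^{-1}$. There are $\gamma'>\gamma$, $C'$ and $\kappa'$, depending only on $\alpha$ and $\rho$, such that the system of Theorem \ref{ThmLow} satisfies
\[
\|r_k\|\ge\frac1{2\sqrt n}\exp\big(-C'k\kappa^{-\gamma'}\big)\|b\|\qquad(\kappa\ge\kappa',\ 2k<N).
\]
\end{thm}
\begin{proof}
Here $\cQ=P\otimes I$, and
\[
D=1,\qquad a=2\cos\theta+\alpha\sin\theta>0,\qquad\eta=(\alpha-\alpha_*)\sin\theta\ne0.
\]
The number $Y_0=a-\eta=2/\cos\theta$ exceeds $2$ and is a simple zero of $\Psi(2,Y)=(Y-a)^2-\eta^2$. The roots of $\Psi(\cdot,Y_0)$ are $2$ and $aY_0-2>-2$. If the second root is not less than $2$, move $Y$ slightly from $Y_0$ so that $\Psi(2,Y)<0$. The smaller root is then real and slightly less than $2$. In either case $\Psi(X,Y)=0$ for some $Y>2$ and $|X|<2$.

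Write $Y=\beta+1/\beta$ with $0<\beta<1$, and take $y=\beta^2x$ with $\beta^{-2}\le x\le\kappa$. By Lemma \ref{LemConst}, $E(\cP)$ contains two conjugate radial segments. Their arguments are $\pm\psi$ with $\theta<\psi<\pi-\theta$, and the moduli of their endpoints have the ratio $\beta^2\kappa$. For the union of these segments, $\cL=\gamma'\log(\beta^2\kappa)$ with $\gamma'=\pi/(2\max\{\psi,\pi-\psi\})>\gamma$. Apply Lemma \ref{LemCar} to a dilate of this union, and then use \eqref{grid}.
\end{proof}

\begin{remark}
The total degree $kd$ measures the number of products with $W$ and $T$. In the range of Theorem \ref{ThmCount}, its optimal order is $\kappa^\gamma d^{1-2\gamma}\log(1/\varepsilon)$. For $\rho=\infty$ this is
\[
\kappa^{2/3}d^{-1/3}\log(1/\varepsilon).
\]
Thus longer inner iterations reduce the total work in the worst case. For fixed $\rho$, the order $\sqrt\kappa\log(1/\varepsilon)$ requires $d$ of order $\sqrt\kappa$. A preconditioner that is a polynomial in the system matrix alone never saves products for full GMRES, because it stays in the original Krylov space.
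\end{remark}

\begin{remark}
The bound \eqref{low} also holds for GMRES in complex arithmetic, preconditioned by a complex polynomial of degree less than $d$ in $W$ and $T$. This includes the inexact MHSS preconditioner. In this case the commuting pairs $x=y=t$ suffice. Their eigenvalues trace two polynomial curves, whose union we call $E$, and we may assume $0\notin E$. After the normalization \eqref{norm}, estimate \eqref{bern} shows that the curves are $t\,(p_0(1\pm i\xi)+O(t))$ for $t\le1$, with a complex constant $p_0=O(1)$.

Put $\sigma=\max\{|p_0|,1/K\}$. The moduli of $E$ cover $[C\sigma/K,1]$. For $1/K\le t\le c\sigma$, the curves have the arguments $\arg p_0\pm\theta+O(t/\sigma)$. As in Step 4,
\[
\cL(E)\ge\tfrac12\log(K/\sigma)+(\gamma-\tfrac12)\log(K\sigma)-C\ge\gamma\log K-C.
\]
Lemma \ref{LemCar} and the argument for \eqref{grid}, now with complex $2\times2$ blocks, give the assertion.
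\end{remark}

\section{Examples}\label{Sec4}

The following exact computations show that, for the real form, the hard system must have noncommuting $W$ and $T$.

\begin{example}\label{ExComm}
Consider a system in $\mathcal{C}(\rho,\kappa)$ with $WT=TW$. Then $\cA\cP_*$ is orthogonally similar to a direct sum of blocks $v(h)(hI+gJ)RL$ with $|g|\le\xi h$. Since $RL$ is symmetric, such a block has trace $2hv(h)/\cos\theta$ and determinant $v(h)^2(h^2+g^2)$. Its eigenvalues
\[
v(h)\Big(\frac{h}{\cos\theta}\pm\sqrt{\xi^2h^2-g^2}\Big)
\]
are real. The mechanism is the one known for saddle point matrices, where sufficiently separated diagonal blocks force a real spectrum \cite{BS}.

Let $\Lambda$ be the largest eigenvalue of $RL\otimes Hv(H)$. By Lemma \ref{LemZ}, the eigenvalues above lie in $[\Lambda/(24K),\Lambda]$. Each block has norm at most $\sqrt2\Lambda$. The Chebyshev polynomial $p$ of degree $k$ for this interval, normalized by $p(0)=1$, is bounded there by $\delta=2\exp(-2k/(5\sqrt K))$. Put a block in Schur form and apply $p$. By Markov's inequality, the off-diagonal entry has modulus at most $3k^2\delta$. Therefore
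\[
\|r_k\|\le8k^2\exp\Big(-\frac{2k}{5\sqrt K}\Big)\|b\|\qquad(k\ge1).
\]
So the exponent is $1/2$ in place of $\gamma$.

In the first test problem of \cite{SS}, $W$ and $T$ are the same discrete Laplacian shifted by multiples of $I$ in the ratio $(3-\sqrt3):(3+\sqrt3)$. One may take $\rho=2+\sqrt3$ for every mesh size. This gives $\theta=5\pi/24$ and $\alpha_*\approx1.53$. That problem has the exponent $1/2$ in the bound above, while the optimal exponent for general pairs with the same $\rho$ is $\gamma=12/19$.
\end{example}

\begin{example}
Let $\rho=\infty$, $\alpha_*=2$ and $V=I$. Take
\[
W=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad T=\begin{bmatrix}1&1\\1&1\end{bmatrix},
\]
which is a limit of positive definite pairs. The preconditioned matrix has the characteristic polynomial
\[
(\lambda^2-2\lambda+2)(\lambda^2-6\lambda+2).
\]
Its eigenvalues $1\pm i$ lie on the edges of the sector $|\arg\lambda|\le\pi/4$. Thus a single pair of order two recovers the full angle that the coupling block removes for commuting matrices. Lemma \ref{LemConst} supplies a pair with at least this angle for every constant preconditioner with $\det P>0$.
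\end{example}

\section{Conclusion}\label{Sec5}

For large $\kappa/d^2$ and $\varepsilon\le\kappa^{-2}$, the optimal worst-case GMRES iteration count on $\mathcal{C}(\rho,\kappa)$ with a preconditioner in $\mathbb{P}_d$ has the order $(\kappa/d^2)^\gamma\log(1/\varepsilon)$, where $\gamma=\pi/(2\pi-\arctan\rho)$. A block lower triangular preconditioner with one explicit coupling parameter attains this order. Further parameters, full blocks, mixed products of $W$ and $T$, and tuning to the system can gain at most a constant factor. We have not optimized the constants. The lower bound does not address factorizations of $W$ or inner solvers that vary with the right-hand side, such as the conjugate gradient method.

\end{document}
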